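# The Parisi solution summed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the analytic structure of the free energy of the Sherrington–Kirkpatrick model at positive temperature, starting from Lopatto's theorems on the support of the Parisi measure. We first prove that the free energy is jointly real analytic in temperature and field exactly off the de Almeida–Thouless line and the zero-field axis. Below the critical temperature the singularity on that axis is $|h|^{10/3}$. Then we show that, for every field, the expansions of the free energy and of the order parameters at the transition are Borel summable. Their sums equal the Parisi solution near the transition and determine it, by analytic continuation, at all lower temperatures. Finally we find the exact large-order behavior of the free-energy series in zero field. It diverges, and its Borel transform has radius of convergence $\pi^2/8$.

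---

The mean-field theory of spin glasses has an exact solution that is not known in closed form. Parisi's formula [1] for the Sherrington–Kirkpatrick (SK) model [2] was proved by Guerra and Talagrand [3], and its optimizer is unique [4]. Much of what is known about it quantitatively still comes from formal expansions at the transition to the spin-glass phase.

Janiš [5] described the solution by two numbers and a function on the fixed interval $[0,1]$, subject to stationarity equations. He proposed to expand these near the de Almeida–Thouless (AT) line [6], and expected high orders to approximate the whole spin-glass phase. Low orders were worked out in Ref. [7]. In zero field, Crisanti and Rizzo [8] had computed thirty orders of the free energy. They conjectured that the series diverges, guessed that its Borel transform has a cut starting at $-\pi^2/8$, and conjectured that the order-parameter function is nowhere analytic.

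Rigorous work has mainly concerned the shape of the Parisi measure at a given temperature and field. Its density is smooth on intervals of its support [9], and the support is an interval near the zero-field critical point [10]. Lopatto recently proved that the AT line is the phase boundary and that the support is an interval everywhere below it [11–13]. The free energy is known to be once differentiable [14]. These results do not exclude transitions of higher order inside the spin-glass phase. Nor do they say whether the series determine the solution.

In this Letter we settle both questions. We also prove the conjectured divergence of the free energy, confirm the Borel singularity at $-\pi^2/8$, and disprove nowhere analyticity.

We use the Gibbs weight $\exp(\beta N^{-1/2}\sum_{i<j}J_{ij}\sigma_i\sigma_j+h\sum_i\sigma_i)$ with standard Gaussian $J_{ij}$. We put $T=1/\beta$ and $p(\beta,h)=\lim N^{-1}\mathbb E\ln Z_N$. By symmetry we take $h\ge0$. Below, $g(x)=\ln\cosh x$, $Z$ is a standard Gaussian variable, $\gamma_t$ is the centered Gaussian density of variance $t$, and $P_t$ is convolution with $\gamma_t$. For $\alpha:[0,\beta^2]\to[0,1]$ let

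$$
u_t+\tfrac12(u_{xx}+\alpha u_x^2)=0,\quad u(\beta^2,\cdot)=g,\qquad
\mathcal P(\alpha)=\ln2+u(0,h)-\frac{T^2}2\int_0^{\beta^2}t\,\alpha(t)\,dt. \tag{1}
$$

Then $p$ is the minimum of $\mathcal P$ over nondecreasing $\alpha$. For the minimizer, $q\mapsto\alpha(\beta^2q)$ is the distribution function of the Parisi measure.

We recall standard facts [4,9,15], collected in Lemmas 2.1 and 3.1 of Ref. [13]. The function $u$ is even in $x$, with $|u_x|\le1$ and $0<u_{xx}\le1$. Each $\partial_x^ju$, $j\ge1$, is bounded, continuous, and Lipschitz in $\alpha\in L^1$. Let $dX=\alpha u_x\,dt+dW$ with $X_0=h$. Then $M_t=u_x(t,X_t)$ obeys $dM=u_{xx}\,dW$, and $\Gamma(t)=\mathbb EM_t^2$ obeys

$$
\Gamma'=\mathbb E\,u_{xx}^2,\qquad \Gamma''=\mathbb E\,(u_{xxx}^2-2\alpha u_{xx}^3). \tag{2}
$$

Our input on the minimizer consists of the following two statements from the preprints [11–13], together with Ref. [16].

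(I) For $h>0$ let $a_{RS}$ be the unique solution of $T^2a=\mathbb E\tanh^2(h+\sqrt aZ)$. For $h=0$ put $a_{RS}=0$. The AT line $T^2=\mathbb E\operatorname{sech}^4(h+\sqrt{a_{RS}}Z)$ is the graph of a continuous increasing function $\beta_c(h)=1/T_c(h)$, with $\beta_c(0)=1$. For $\beta\le\beta_c(h)$ the minimizer is $\alpha_{RS}=\mathbf 1_{[a_{RS},\beta^2]}$, so that $p$ equals

$$
p_{RS}=\ln2+\mathbb E\,g(h+\sqrt{a_{RS}}Z)+\tfrac14T^2(\beta^2-a_{RS})^2. \tag{3}
$$

(II) For $\beta>\beta_c(h)$ there are $0\le a<b=a+\varepsilon<\beta^2$ and a continuous increasing function $m$ on $[0,1]$, with $m(1)<1$, such that the minimizer is

$$
\alpha=0\ \text{ on }[0,a),\qquad \alpha(a+\varepsilon\lambda)=m(\lambda)\ \text{ for }0\le\lambda<1,\qquad \alpha=1\ \text{ on }[b,\beta^2]. \tag{4}
$$

Moreover $\Gamma(t)=T^2t$ on $[a,b]$. If $h=0$, then $a=0$. If $h>0$, then $a>0$, $m(0)>0$ and $m(1)<5/8$.

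The order parameters of Ref. [5] are $T^2a$, $T^2\varepsilon$ and $m(1-\lambda)$. For any $\alpha$ of the form (4), put $v(\lambda,x)=u_x(a+\varepsilon\lambda,x)$ and $\langle f\rangle_\lambda=\mathbb Ef(\lambda,X_{a+\varepsilon\lambda})$. By (2), the minimizer solves the stationarity equations in their differentiated form (cf. Refs. [5,8]),

$$
m(\lambda)=\Phi(\lambda):=\frac{\langle v_{xx}^2\rangle_\lambda}{2\langle v_x^3\rangle_\lambda},\qquad
\langle v^2\rangle_0=T^2a,\qquad \langle v_x^2\rangle_0=T^2. \tag{5}
$$

When $h=0$ we always fix $a=0$ and omit the second equation, which is then trivial. On functions (4),

$$
\mathcal P=\ln2+\frac{T^2}4(\beta^2-b)^2-\frac{T^2\varepsilon}2\int_0^1(a+\varepsilon\lambda)m\,d\lambda+U, \tag{6}
$$

where $U=u(0,h)-(\beta^2-b)/2$ does not depend on $\beta$. With $(m,a,\varepsilon)$ frozen at the minimizer, (6) is a smooth upper bound touching the convex function $p$. Hence

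$$
\partial_\beta p=\frac\beta2-\frac{T^3b^2}2+T^3\varepsilon\int_0^1(a+\varepsilon\lambda)m\,d\lambda,\qquad
\partial_hp=u_x(0,h)=\langle v\rangle_0. \tag{7}
$$

These formulas hold also in case (I), with $\varepsilon=0$ and $b=a_{RS}$. We can now state the results.

**Theorem 1.** *Let $\beta>0$ and $h\ge0$.*

*(a) The function $p$ is jointly real analytic near $(\beta,h)$ if and only if $h\ne0$ and $\beta\ne\beta_c(h)$.*

*(b) For $\beta>\beta_c(h)$, both $p$ and $(m,a,\varepsilon)\in C[0,1]\times\mathbb R^2$ are real analytic in $(\beta,h)$ when $h>0$, and in $\beta$ when $h=0$. In both cases the density of the Parisi measure is real analytic in the interior of its support.*

*(c) For $\beta>1$, the zero-field quantity $\kappa=-u_{xxxx}(0,0)$ is positive. As $h\downarrow0$, we have $a\sim(3T^2h^2/\kappa^2)^{1/3}$ and*

$$
p(\beta,h)=p(\beta,0)+\frac T2h^2-\frac3{40}(9T\kappa^2)^{1/3}h^{10/3}(1+o(1)). \tag{8}
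$$

The exponents in (c) were predicted in Ref. [17]. By (b), Parisi's function $q(x)$ is analytic at every interior point where the density is positive, contrary to the conjecture of Ref. [8].

**Theorem 2.** *Fix $h\ge0$ and let $\tau=T_c(h)-T>0$. Each of $F=p,\,a,\,\varepsilon,\,m$ has an asymptotic expansion $\sum_nF_n\tau^n$ as $\tau\downarrow0$. The Borel transform $\widehat F(s)=\sum_nF_ns^n/n!$ converges near $0$ and continues analytically along $[0,\infty)$ with at most exponential growth. For all sufficiently small $\tau>0$,*

$$
F(\tau)=\frac1\tau\int_0^\infty e^{-s/\tau}\widehat F(s)\,ds. \tag{9}
$$

*The transition is of third order: $p=p_{RS}-c_h\tau^3+O(\tau^4)$ with $c_h>0$.*

By Theorem 1(b), the sums (9) continue analytically to the Parisi solution for all $0<T<T_c(h)$.

**Theorem 3.** *For $h=0$ and $\tau=1-T$, the coefficients of $p$ satisfy*

$$
p_n=(-1)^{n+1}\,\frac{e^{-3\pi^2/8}}{\sqrt\pi}\Big(\frac8{\pi^2}\Big)^n\frac{n!}{n^{3/2}}\,\Big(1+O(n^{-1/4}\ln n)\Big). \tag{10}
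$$

*In particular the series diverges, while $\widehat p$ has radius of convergence $\pi^2/8$ and is singular at $-\pi^2/8$.*

We begin with a quantitative form of the convexity argument of Refs. [4,15]. Positive constants $c,C$ may change from line to line.

**Lemma 1.** *Let $\alpha,\tilde\alpha$ be measurable with values in $[0,1]$, and put $\Psi(t)=\int_t^{\beta^2}(\tilde\alpha-\alpha)$. Locally uniformly in $(\beta,h)$,*

$$
c\int\Psi^2dt\ \le\ \mathcal P(\tilde\alpha)-\mathcal P(\alpha)-\frac12\int(\Gamma_\alpha-T^2t)(\tilde\alpha-\alpha)\,dt\ \le\ C\|\tilde\alpha-\alpha\|_1^2. \tag{11}
$$

*The upper bound holds also for $\tilde\alpha$ with values in $[-1,1]$.*

*Proof.* The difference $w=\tilde u-u$ solves

$$
w_t+\tfrac12w_{xx}+\alpha u_xw_x=-\tfrac12(\tilde\alpha-\alpha)u_x^2-(\tilde\alpha-\alpha)u_xw_x-\tfrac12\tilde\alpha w_x^2 .
$$

The maximum principle for $w_x$ gives $|w_x|\le C\|\tilde\alpha-\alpha\|_1$. Itô's formula along $X$ then gives the upper bound.

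For the lower bound we use the control formula of Ref. [4]: $\tilde u(0,h)$ is the maximum of $\mathbb E[g(h+W_{\beta^2}+\int\tilde\alpha\xi)-\frac12\int\tilde\alpha\xi^2]$ over bounded adapted $\xi$, attained at $\tilde M$. Its proof by Itô's formula needs only $\tilde\alpha\ge0$. We insert $\xi=M$ and write $X=X_{\beta^2}$ and $\Delta=\int(\tilde\alpha-\alpha)M\,dt$. Since $\mathbb E[g'(X)\Delta]=\int(\tilde\alpha-\alpha)\Gamma_\alpha$, the middle term of (11) is at least

$$
\mathbb E[g(X+\Delta)-g(X)-g'(X)\Delta]\ge c\,\mathbb E[\Delta^2\operatorname{sech}^2X].
$$

Now $\Delta=M_0\Psi(0)+\int\Psi u_{xx}\,dW$. The process $u_{xx}(t,X_t)$ is a supermartingale, so $\Gamma'\ge(\mathbb E\operatorname{sech}^2X)^2\ge c$. With $I=M_0^2\Psi(0)^2+\int\Psi^2$, we thus have $\mathbb E\Delta^2\ge cI$ and $\mathbb E\Delta^4\le CI^2$. Hölder's inequality,

$$
(\mathbb E\Delta^2)^3\le\mathbb E[\Delta^2\operatorname{sech}^2X]\;\mathbb E\Delta^4\;\mathbb E\cosh^2X,
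$$

finishes the proof. ∎

**Lemma 2.** *The triple $(m,a,\varepsilon)$ is continuous on $\{\beta>\beta_c(h),\ h\ge0\}$, and $(a,\varepsilon)\to(a_{RS},0)$ as $\beta\downarrow\beta_c(h)$. For $h=0$ and $\beta>1$ we have $\kappa>0$ and $m(\lambda)\ge c\lambda$.*

*Proof.* By compactness and uniqueness, the minimizer is continuous in $L^1$. Take a convergent sequence of parameters, and a subsequence on which the endpoints tend to $a',b'$. Then $a'\le a\le b\le b'$, and the limiting $\Gamma$ equals $T^2t$ on $[a',b']$.

On $(0,a)$ we have $\Gamma''=\mathbb Eu_{xxx}^2>0$, so $a'=a$. For $t>b$,

$$
\Gamma(t)=e^{-(t-b)/2}\,\mathbb E\big[\operatorname{sech}X_b\;P_{t-b}(\sinh^2/\cosh)(X_b)\big].
$$

This is analytic and bounded on $(b,\infty)$, so it cannot equal $T^2t$ on an interval. Thus $b'=b$. Continuity of $m$ follows from $m=\Phi$.

Next, $z=-u_{xxx}$ vanishes at $x=0$ and solves $z_t+\frac12z_{xx}+\alpha u_xz_x+3\alpha u_{xx}z=0$. Start $X$ from $x\in(0,1)$. The Feynman–Kac formula gives

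$$
z(0,x)\ge\mathbb E[\,2\tanh X_b\operatorname{sech}^2X_b\,;\ X>0\text{ on }[0,b]\,].
$$

The event that $x+W>0$ on $[0,b]$ and $W_b\in[1,2]$ has probability at least $cx$. On it, $X$ stays positive and $X_b\in[1,3+b]$, because the drift lies in $[0,1]$ on the positive half-line. Hence $z(0,x)\ge cx$, and $\kappa>0$. By (5), $m(\lambda)\sim\kappa^2\varepsilon\lambda/(2T^3)$ as $\lambda\to0$. Since $m$ is increasing, $m(\lambda)\ge c\lambda$. ∎

The advantage of the fixed interval $[0,1]$ is that $\varepsilon$ becomes a coefficient of the equations and may be complex. The function $v$ and the density $\rho(\lambda)$ of $X_{a+\varepsilon\lambda}$ satisfy

$$
\begin{aligned}
v(\lambda)&=P_{\varepsilon(1-\lambda)}g'+\frac\varepsilon2\int_\lambda^1m(s)\,\partial_xP_{\varepsilon(s-\lambda)}\big[v(s)^2\big]\,ds,\\
\rho(\lambda)&=\gamma_{a+\varepsilon\lambda}(\cdot-h)-\varepsilon\int_0^\lambda m(s)\,\partial_xP_{\varepsilon(\lambda-s)}\big[v(s)\rho(s)\big]\,ds .
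\end{aligned} \tag{12}
$$

We take $v\in C([0,1];BUC^4)$ and $\rho\in C_b((0,1];L^1)$. Here $BUC^4$ consists of functions that are bounded and uniformly continuous together with four derivatives. For complex parameters, $\langle f\rangle_\lambda$ means $\int f\rho\,dx$, extended by continuity to $\lambda=0$.

*Proof of Theorem 1(b).* For $\operatorname{Re}\varepsilon>0$, the kernels $\gamma_{\varepsilon s}$ and $\sqrt s\,\gamma'_{\varepsilon s}$ are holomorphic in $\varepsilon$ and locally bounded in $L^1$, uniformly in $s$. Thus (12) is a holomorphic equation. Its linearization in $(v,\rho)$ is triangular. Each diagonal block is the identity minus a Volterra operator with kernel $O(|s-\lambda|^{-1/2})$, and is therefore invertible. By the implicit function theorem, all averages in (5) and (7) are holomorphic in $(m,a,\varepsilon,h)$ near the minimizer. In zero field they are holomorphic in $(m,\varepsilon)$.

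The identity

$$
\frac d{d\lambda}\langle f\rangle_\lambda=\big\langle f_\lambda+\varepsilon(\tfrac12f_{xx}+mvf_x)\big\rangle_\lambda,
$$

applied to $f=v_{xx}^2$ and $f=v_x^3$, shows that $\Phi$ is bounded in the Lipschitz norm on this complex neighborhood. By Cauchy's estimate, its derivative maps boundedly into Lipschitz functions, and hence compactly into $C[0,1]$. The linearization of (5) in $(m,a,\varepsilon)$ is therefore the identity plus a compact operator. To invert it, we need only show that it is injective.

Let $(\dot m,\dot a,\dot\varepsilon)$ be a real element of its kernel, so that $\dot m$ is Lipschitz. Let $\alpha_s$ be the function (4) built from $(m_s,a_s,\varepsilon_s)=(m,a,\varepsilon)+s(\dot m,\dot a,\dot\varepsilon)$. For small $s$ it takes values in $[0,1]$. For $h>0$ this is clear from (II). For $h=0$ we also use $m\ge c\lambda$ and $\dot m(0)=0$, the latter because $\Phi(0)$ vanishes identically by parity.

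The triple $(m_s,a_s,\varepsilon_s)$ solves (5) up to $O(s^2)$. By (2), $\Gamma_{\alpha_s}-T^2t$ and its derivative are $O(s^2)$ on $[a_s,b_s]$. Second derivatives are bounded, so both $\Gamma_{\alpha_s}-T^2t$ and $\Gamma_{\alpha_0}-T^2t$ are $O(s^2)$ on the support of $\alpha_s-\alpha_0$. Also $\|\alpha_s-\alpha_0\|_1=O(|s|)$. We add the lower bounds (11) for the pairs $(\alpha_0,\alpha_s)$ and $(\alpha_s,\alpha_0)$ and obtain

$$
c\int\Psi_s^2\,dt\le\int(\Gamma_{\alpha_s}-\Gamma_{\alpha_0})(\alpha_s-\alpha_0)\,dt=O(|s|^3). \tag{13}
$$

For $t<b_s$,

$$
\int_t^{\beta^2}\alpha_s=\beta^2-b_s+\varepsilon_s\int_{(t-a_s)_+/\varepsilon_s}^1m_s\,d\lambda .
$$

Thus $\dot\Psi=\lim_{s\to0}\Psi_s/s$ exists and is continuous on $(0,b)\setminus\{a\}$. By (13) and Fatou's lemma it vanishes there. Its limit at $b$ is $-(1-m(1))(\dot a+\dot\varepsilon)$. For $h>0$, its jump at $a$ is $m(0)\dot a$. Hence $\dot a=\dot\varepsilon=0$. Then $\dot\Psi(a+\varepsilon\lambda)=\varepsilon\int_\lambda^1\dot m$, so $\dot m=0$.

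The implicit function theorem now gives a locally unique analytic solution of (5). By Lemma 2 it is the minimizer, and by (7) $p$ is analytic too.

For the density we use Angenent's parameter trick [18]. Put $\theta_z(\lambda)=\lambda+z\lambda(1-\lambda)$ and reparametrize time by $\theta_z$. In (12) this replaces $s-\lambda$ by $(s-\lambda)(1+z(1-s-\lambda))$, and similarly for the other time differences. It also replaces $ds$ by $\theta_z'(s)\,ds$. The resulting system (5) is holomorphic in $z$ near $0$, and for real $z$ it is solved by $(m\circ\theta_z,a,\varepsilon)$. By the invertibility just proved, $z\mapsto m(\lambda+z\lambda(1-\lambda))$ is analytic. So $m$ is analytic on $(0,1)$. ∎

*Proof of Theorem 1(c).* Let $u$ belong to the minimizer at $(\beta,h)$, and put $c_k=\partial_x^{k+1}u(0,h)$. By Lemma 2, $a\to0$ and $c_3\to-\kappa$. Parity gives $c_2=O(h)$ and $c_0=hc_1+O(h^3)$.

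On $[0,a]$ we have $\alpha=0$, so $\Gamma^{(k)}=\mathbb E(\partial_x^{k+1}u)^2$ for every $k$. Taylor's formula turns $\Gamma(a)=a\Gamma'(a)$ and $\Gamma'(a)=T^2$ into

$$
c_0^2=\tfrac12c_2^2a^2+\tfrac13c_3^2a^3+O(a^4),\qquad T^2=c_1^2+c_2^2a+\tfrac12c_3^2a^2+O(a^3).
$$

Hence $c_1\to T$ and $T^2h^2\sim\kappa^2a^3/3$. The second equation then gives $T-c_1\sim\kappa^2a^2/(4T)$. Therefore

$$
\partial_hp=c_0=Th-\tfrac14(9T\kappa^2)^{1/3}h^{7/3}(1+o(1)),
$$

and integration gives (8). ∎

*Proof of Theorem 1(a).* For $h>0$ write $Y=h+\sqrt aZ$, $\varphi=\tanh Y$ and $S=\operatorname{sech}^2Y$. Note that $\varphi(\varphi-YS)\ge0$. Gaussian integration by parts gives

$$
a\,\partial_a\mathbb E\varphi^2-\mathbb E\varphi^2=-\mathbb E[\varphi(\varphi-YS)]-h\,\mathbb E[\varphi S]<0 .
$$

So $a_{RS}$ is a simple root, and $p_{RS}$ is analytic for all $h>0$. With (b), this proves analyticity off the two lines. Analyticity fails on the AT line, because $p=p_{RS}$ on one side and $p<p_{RS}$ on the other. By (c) it fails for $h=0$, $\beta>1$, and hence also at $(1,0)$.

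Suppose finally that $p$ is analytic near $(\beta,0)$ with $\beta<1$. Then $q=T^2a_{RS}$ satisfies $q\sim h^2/(1-\beta^2)$, and $q^2=1-2T\partial_\beta p$ is analytic. So $k=\sqrt{a_{RS}}/|h|=\beta(q^2/h^4)^{1/4}$ is analytic. At $h=0$ it equals $\beta/\sqrt{1-\beta^2}$, so $(k,h)$ are local analytic coordinates. Then $\partial_hp=\mathbb E\tanh(h(1+kZ))$ is analytic in $h$ at fixed $k>0$. But its coefficient of $h^{2n+1}$ is that of $\tanh h$ multiplied by $\mathbb E(1+kZ)^{2n+1}\ge k^{2n}(2n-1)!!$. This series diverges, a contradiction. ∎

We now turn to the transition, where $\varepsilon\to0$. Call $F$ *Gevrey* on a sector $\{0<|\varepsilon|<r_0,\ |\arg\varepsilon|<\omega\}$ if it is holomorphic there and $\|F^{(n)}\|\le C^{n+1}n!^2$ for all $n$. Watson's theorem [19] states that, if $\omega>\pi/2$, such a function is the Borel sum of its asymptotic series in the sense of Theorem 2. We obtain the Gevrey bounds from approximations that are holomorphic in shrinking discs. The following criterion is a variant of those of Ramis–Sibuya and Fruchard–Zhang [20].

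**Lemma 3.** *Let $F$ be a Banach-valued function of small $\varepsilon>0$. Let $F^R$, $R\ge R_0$, be holomorphic and uniformly bounded on the discs $\mathbb D_R=\{|\varepsilon|<r/R^2\}$. Suppose that $\|F^{R'}-F^R\|\le Ce^{-\vartheta R^2}$ on $\mathbb D_{R'}$ for $R'>R$, and that $\|F-F^R\|\le Ce^{-\vartheta R^2}$ for $0<\varepsilon<r/R^2$.*

*(i) $F$ has an asymptotic expansion whose coefficients $F_n$ are the limits of the Taylor coefficients of $F^R$. For every $L'<\vartheta r$ we have $\|F_n\|\le C_{L'}\,n!\,L'^{-n}$.*

*(ii) If $F$ extends to a bounded holomorphic function on a sector of half-angle $\omega<\pi$, it is Gevrey near $0$ on every sector of smaller half-angle.*

*Proof.* We telescope in unit steps of $R$ and apply Cauchy's estimate. On $\frac12\mathbb D_R$ this gives

$$
\|\partial^nF^R\|\le Cn!\sum_{j}e^{-\vartheta j^2}\big(2(j+1)^2/r\big)^n\le C^{n+1}n!^2, \tag{14}
$$

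uniformly in $R$. At $\varepsilon=0$ the factor $2$ can be dropped. Hence each Taylor coefficient converges, exponentially fast in $R^2$, to a limit with the stated bound. Given $\varepsilon>0$, choose $R^2=r/(4\varepsilon)$. Taylor's formula for $F^R$ then proves (i).

For (ii), apply the two-constants theorem to $F-F^R$ in the upper and lower halves of the sector, cut off by $\mathbb D_R$. On a narrower sector intersected with $\frac12\mathbb D_R$ it gives $\|F-F^R\|\le Ce^{-cR^2}$. By scaling, $c$ does not depend on $R$. Take $R^2=r/(4|\varepsilon|)$ and use Cauchy's estimate on a disc of radius $c|\varepsilon|$ about $\varepsilon$. We get

$$
\|\partial^n(F-F^R)(\varepsilon)\|\le Cn!\,(C/|\varepsilon|)^ne^{-c/|\varepsilon|}\le C^{n+1}n!^2 .
$$

Together with (14), this proves (ii). ∎

Fix $h$ and let $a_c$ be the value of $a_{RS}$ on the AT line. For $h>0$, let $a$ range over a small complex disc about $a_c$, and put $\nu(dx)=\gamma_a(x-h)\,dx$. For $h=0$, let $\nu$ be the unit mass at $0$. Define

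$$
m_0(a)=\frac{\int g'''^2\,d\nu}{2\int g''^3\,d\nu},\qquad m_c=m_0(a_c),\qquad L=\frac{\pi^2}8 .
$$

For $h=0$ we have $m_c=0$. For $h>0$, Lemma 2 and (5) show that $m\to m_c$ at the transition, so $0<m_c\le5/8$.

**Lemma 4.** *For small $\varepsilon>0$, the equation $m=\Phi$ has exactly one solution $m(\varepsilon,a)$ with $\|m\|\le2$. This solution and the corresponding averages $A(\varepsilon,a)=\langle v^2\rangle_0$ and $B(\varepsilon,a)=\langle v_x^2\rangle_0$ are holomorphic in $a$. They are Gevrey in $\varepsilon$ for $|\arg\varepsilon|<5\pi/8$, uniformly in $a$. Their $n$th coefficients in $\varepsilon$ are $O(n!\,L'^{-n})$ for every $L'<L$.*

*Proof.* We first continue to a sector by solving (12) on a rotated line $x=\sigma y$, $y\in\mathbb R$. Here $1/2<|\sigma|<2$ and $|\arg\sigma|<\pi/6$. This replaces $P_{\varepsilon s}$ by $P_{\varepsilon s/\sigma^2}$ and $\partial_x$ by $\sigma^{-1}\partial_y$. The datum for $v$ becomes $\tanh\sigma y$, and the free term for $\rho$ becomes $\sigma\gamma_{a+\varepsilon\lambda}(\sigma y-h)$.

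For $|\arg(\varepsilon/\sigma^2)|\le5\pi/12$ and $\|m\|\le3$, these are bounded in $BUC^4$ and $L^1$, and the integral terms in (12) carry a factor $O(|\varepsilon|^{1/2})$. For small $\varepsilon$ the system is therefore solved by contraction, holomorphically in all parameters, and

$$
\Phi=m_0(a)+O(|\varepsilon|^{1/2}). \tag{15}
$$

For $\varepsilon>0$ the averages do not depend on real $\sigma$, and hence do not depend on $\sigma$ at all. The choices $\sigma=e^{\pm i\pi/8}$ thus define a single bounded continuation to $|\arg\varepsilon|<2\pi/3$. By (15) and Cauchy's estimate in $m$, the map $\Phi$ is a $\frac12$-contraction of the ball $\|m\|\le2$. So $m,A,B$ exist and are bounded and holomorphic in this sector.

We next construct the approximations required by Lemma 3. For $\varepsilon=\delta^2>0$ and real $x$, put $V(\lambda,y)=(v,v_x,v_{xx})(\lambda,x+\delta y)$. Differentiating and rescaling (12) gives

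$$
\begin{aligned}
V(\lambda)&=P_{1-\lambda}V(1)+\delta\int_\lambda^1m(s)\,\partial_yP_{s-\lambda}\,Q(V(s))\,ds,\\
\varrho(\lambda)&=\gamma_\lambda-\delta\int_0^\lambda m(s)\,\partial_yP_{\lambda-s}\big[V_1(s)\varrho(s)\big]\,ds,
\end{aligned} \tag{16}
$$

where $Q(V)=(\frac12V_1^2,\ V_1V_2,\ V_1V_3+V_2^2)$. The averages are $\int\nu(dx)\int f\varrho\,dy$.

Now treat the three components of $V$ as independent unknowns, with the truncated datum

$$
V^R(1,y)=(g',g'',g''')(x+\delta[y]_R),\qquad [y]_R=\max(-R,\min(y,R)).
$$

Fix $r<\pi^2/4$. For complex $\delta$ with $|\delta|R<\sqrt r$, the argument stays away from the poles of $\tanh$. The datum is thus holomorphic in $\delta$ and bounded uniformly in $x,y,R$. For large $R$, (16) is solved by contraction with $V$ bounded and $\varrho$ in $L^1$. We have

$$
V^R=(g',g'',g''')(x)+O(|\delta|(1+|y|)),\qquad \|\varrho^R-\gamma_\lambda\|_1=O(|\delta|).
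$$

Hence $\Phi^R=\langle V_3^2\rangle/(2\langle V_2^3\rangle)$ obeys (15) and is a $\frac12$-contraction as well. By the reflection $y\to-y$ all averages are even in $\delta$. They are therefore holomorphic in $\varepsilon\in\mathbb D_R$.

It remains to compare two truncations $R<R'$ at the same $\delta$ and $m$. For real $\delta$ we allow $R'=\infty$, which is the original problem. The weight $k(\lambda,y)=e^{R^2(1-\lambda)/2}\cosh Ry$ satisfies, for $s>\lambda$,

$$
P_{s-\lambda}k(s)=k(\lambda),\qquad |\gamma'_{s-\lambda}|*k(s)\le\big(R+(s-\lambda)^{-1/2}\big)k(\lambda).
$$

The two data differ by at most $C\mathbf 1_{|y|>R}\le Ce^{-R^2}k(1,y)$. Since $|\delta|R$ is bounded, Gronwall's inequality for weakly singular kernels, applied to (16), gives

$$
|V^{R'}-V^R|\le Ce^{-R^2}k,\qquad \int|\varrho^R|\,k\,dy\le Ck(0,0)=Ce^{R^2/2}.
$$

Thus $\int|V^{R'}-V^R|\,|\varrho^R|\,dy\le Ce^{-R^2/2}$. The second equation of (16) then gives $\|\varrho^{R'}-\varrho^R\|_1\le Ce^{-R^2/2}$. The same bound follows for the averages and, by contraction, for the fixed points. Lemma 3 applies with $\vartheta=1/2$ and any $r<\pi^2/4$. ∎

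*Proof of Theorem 2.* By Lemmas 2 and 4, for small $\tau$ the minimizer has $m=m(\varepsilon,a)$, and (5) reduces to

$$
A(\varepsilon,a)=T^2a,\qquad B(\varepsilon,a)=T^2. \tag{17}
$$

We first check that (17) is nondegenerate at $(0,a_c)$ and that $d\varepsilon/d\tau>0$ there.

For $h=0$ we have $m=O(\varepsilon)$, so the drift of $X$ on $[0,\varepsilon]$ is $O(\varepsilon|X|)$. Since $\Gamma'$ is constant on this interval, $B=\mathbb E\operatorname{sech}^4X_\varepsilon$. Therefore

$$
B=1-2\varepsilon+7\varepsilon^2+O(\varepsilon^3),\qquad \varepsilon=\tau+3\tau^2+O(\tau^3). \tag{18}
$$

For $h>0$ use $Y,\varphi,S$ as above, with $a=a_c$, and put $D=\mathbb E\varphi^2S$ and $K=\mathbb ES^3$. Then $m_c=2\mathbb E[\varphi^2S^2]/K$. By (12), $v(0,\cdot)=g'-\varepsilon(1-m_c)g'g''+o(\varepsilon)$ in $C^1$. At $(0,a_c)$ we find

$$
\partial_aA=T_c^2-2D,\quad \partial_\varepsilon A=-2(1-m_c)D,\quad
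\partial_aB=(4m_c-2)K,\quad \partial_\varepsilon B=-2(1-m_c)^2K .
$$

The linearization of (17) is thus equivalent to

$$
da+(1-m_c)\,d\varepsilon=\frac{a_cT_c}D\,d\tau,\qquad
2m_c(1-m_c)K\,d\varepsilon=\frac{T_c}D\,(2D+a_c\partial_aB)\,d\tau .
$$

As in the appendix of Ref. [11], integration by parts gives

$$
2D+a_c\partial_aB=2\,\mathbb E[S\varphi(\varphi-YS)]+2h\,\mathbb E[\varphi S^2]>0 .
$$

This proves both claims.

Let $\xi_0$ be the tangent vector $(d\varepsilon/d\tau,\,da/d\tau)$ just found, and substitute $(\varepsilon,a)=(0,a_c)+\tau\xi$. Then (17) becomes $\xi=\xi_0+O(\tau)$. The remainder is holomorphic and uniform for $\xi$ in a small complex ball about $\xi_0$ and $|\arg\tau|<7\pi/12$. Contraction gives a holomorphic solution for small $\tau$ in this sector. For $\tau>0$ it is the minimizer, because nondegeneracy and Lemma 2 place the minimizer in the same ball.

This solution inherits the Gevrey bounds. Fix $n$ and a point $\tau_0$ of the sector. At the corresponding point $(\varepsilon,a)$, the Taylor coefficients of $m,A,B$ of degree $j$ are at most $C^{j+1}j!$. Their Taylor polynomials of degree $n$ therefore have bounded second derivatives on a ball of radius $c/n$, uniformly in $n$ and $\tau_0$. Replace $m,A,B$ by these polynomials. The solution $(\varepsilon,a,m)$ is then holomorphic and bounded for $|\tau-\tau_0|<c'/n$, and its $n$th Taylor coefficient at $\tau_0$ is unchanged. That coefficient is thus at most $C(n/c')^n\le C^{n+1}n!$.

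So $\varepsilon,a,m$ are Gevrey in $\tau$ on a sector of half-angle $7\pi/12$. By (7), so is $p$. Watson's theorem gives (9).

For $h=0$, (7) and (18) give $p=p_{RS}-\tau^3/6+O(\tau^4)$. For $h>0$, apply the lower bound (11) with $\alpha$ the minimizer and $\tilde\alpha=\alpha_{RS}$. The linear term is nonnegative by minimality. On a subinterval of $[a,b]$ of length $\varepsilon/2$, the derivative $\Psi'$ has constant sign and is bounded away from $0$. Hence $p_{RS}-p\ge c\tau^3$.

Now exchange the roles of the two functions. Their difference is supported within $O(\tau)$ of $a_{RS}$. At $a_{RS}$, the function $\Gamma_{\alpha_{RS}}-T^2t$ vanishes and has derivative $O(\tau)$. Hence $p_{RS}-p\le C\tau^3$. Since $p-p_{RS}$ has an asymptotic expansion, the last assertion follows. ∎

It remains to find the large orders in zero field. By stationarity, $p_n$ depends only on about half as many orders of the order parameters. This is Wigner's $2n+1$ rule, and a similar halving of orders is noted in Ref. [8]. At the scale $|\tau|\asymp1/n$ these low orders form bounded polynomials. The growth of $p_n$ then comes from the poles of $\tanh$ alone.

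*Proof of Theorem 3.* Let $n$ be large. Constants are independent of $n$ unless $n$ is said to be fixed. Truncate the series of $m(\varepsilon)$ and $B(\varepsilon)$ at degree $d=\lceil n/2\rceil$, and use Lemma 4 with $L'=0.95L$. For $1\le j\le d$, Stirling's formula gives

$$
j!\,L'^{-j}(5L/n)^j\le C\sqrt j\,(0.98)^j .
$$

Consequently both polynomials, with their first three derivatives, are bounded for $|\varepsilon|\le5L/n$.

Solve $B=(1-\tau)^2$ with the truncated $B$, and insert the solution into the truncated $m$. We obtain functions holomorphic for $|\tau|\le4L/n$, with

$$
\tilde\varepsilon=\tau+3\tau^2+O(|\tau|^3),\qquad \|\tilde m\|\le C|\tau|. \tag{19}
$$

For fixed $n$ and $\tau\downarrow0$, they differ from the true order parameters by $O(\tau^{d+1})$. The associated function (4) thus satisfies $\|\tilde\alpha-\alpha\|_1=O(\tau^{d+1})$. Since $\Gamma=T^2t$ on $[0,\varepsilon]$, the linear term in (11) is $O(\tau^{2d+2})$. The proof of the upper bound in (11) bounds the remainder in absolute value, so $\mathcal P(\tilde\alpha)-p=O(\tau^{2d+2})$. Hence $p_n$ is the coefficient of $\tau^n$ in $\mathcal P(\tilde\alpha)$.

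The explicit terms of (6) are bounded for $|\tau|\le4L/n$. Writing $[\tau^n]$ for the $n$th coefficient, we get

$$
p_n=[\tau^n]\,U+O\big((n/4L)^n\big). \tag{20}
$$

Here $U=f(0,0)$, where $f_\lambda+\frac12(f_{yy}+\tilde mf_y^2)=0$, $f(1,y)=g(\delta y)$ and $\delta^2=\tilde\varepsilon$. Let $U^R$ be the same quantity for the datum $g(\delta[y]_R)$, and let $w=f_y$ for that datum. Then

$$
w(\lambda)=P_{1-\lambda}w(1)+\frac12\int_\lambda^1\tilde m(s)\,\partial_yP_{s-\lambda}\big[w(s)^2\big]\,ds,\qquad
w(1,y)=\delta\tanh(\delta y)\,\mathbf 1_{|y|<R}. \tag{21}
$$

For $R\ge R_n:=\sqrt{n/2}$ put $s_R=2L/R^2$ and $r_R=s_R(1-11/R^2)$. For $|\tau|\le r_R$, (19) gives $|\tilde\varepsilon|\le s_R(1-R^{-2})$ and $\|\tilde m\|\le CR^{-2}$. It follows that

$$
|w(1,y)|\le\frac{C\,\mathbf 1_{|y|<R}}{R-|y|+1/R},\qquad \|w(1)\|_\infty\le CR,\qquad \|w(1)\|_2\le CR^{1/2}.
$$

So (21) is a contraction in the supremum norm, with constant $O(1/R)$. Its solution is holomorphic in $\tau$ and bounded by $CR$. Using the $L^2$ bound in the first term of (21), we get

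$$
\|w(\lambda)\|_\infty\le CR^{1/2}(1-\lambda)^{-1/4}+\frac CR\int_\lambda^1\frac{\|w(s)\|_\infty}{\sqrt{s-\lambda}}\,ds .
$$

The last term can be absorbed, and hence

$$
\int_0^1\|\tilde m(\lambda)w(\lambda)\|_\infty^2\,d\lambda\le CR^{-3}. \tag{22}
$$

Moreover $U^R=\mathbb Eg(\delta[Z]_R)+\frac12\int_0^1\tilde m\,P_\lambda[w^2](0)\,d\lambda$ is holomorphic and $O(\ln R)$ for $|\tau|\le r_R$.

For $\tau>0$, the derivative $\partial_Rf$ solves the linear backward equation with drift $\tilde mw$ and datum $H_R\mathbf 1_{|y|>R}$, where $H_R=\delta\tanh\delta R$. Girsanov's formula gives

$$
\partial_RU^R=H_R\;\mathbb E\big[e^{\Xi}\,;\,|W_1|>R\big],\qquad
\Xi=\int_0^1\tilde mw\,dW-\frac12\int_0^1\tilde m^2w^2\,d\lambda, \tag{23}
$$

with $w$ evaluated at $(\lambda,W_\lambda)$. Integrated over a bounded range of $R$, this identity extends by analytic continuation to the common disc in $\tau$.

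Let $G(R)=\mathbb P(|Z|>R)$. By (22), the real and imaginary parts of the stochastic integral are sub-Gaussian with variance parameter $CR^{-3}$. With $k=R^2$ this gives

$$
\|e^\Xi-1\|_{L^k}\le\|\Xi\|_{L^{2k}}\,\|e^{|\Xi|}\|_{L^{2k}}\le CR^{-1/2}.
$$

Since $G(R)^{-1/k}\le C$, Hölder's inequality shows that the expectation in (23) equals $G(R)(1+e_R(\tau))$. Here $e_R$ is holomorphic and $|e_R|\le CR^{-1/2}$ for $|\tau|\le r_R$.

For fixed $n$ and small $\tau>0$ the drift is bounded by $1$ for every $R$, so (23) gives $|U-U^R|\le Ce^{-R^2/4}$. Thus Lemma 3(i) applies to $U$ and $U^R$ on the discs $|\tau|<L/R^2$. Note also that $r_R^{-n}\le Cs_R^{-n}$ for $R\ge R_n$. Cauchy's estimate for $U^{R_n}$ and (20) now give

$$
p_n=\int_{R_n}^\infty G(R)\,[\tau^n]\big(H_R(1+e_R)\big)\,dR+O\big((n/4L)^n\ln n\big). \tag{24}
$$

On the circle $\tau=-r_Re^{i\phi}$, $|\phi|\le\pi$, we have

$$
|H_R|\le\frac{C}{R\,|1+\tilde\varepsilon/s_R|}\le\frac{C}{R\,(R^{-2}+|\phi|)} .
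$$

Cauchy's formula therefore gives

$$
\big|[\tau^n]H_R\big|\le CR^{-1}s_R^{-n}\ln R,\qquad \big|[\tau^n](H_Re_R)\big|\le CR^{-3/2}s_R^{-n}\ln R. \tag{25}
$$

For $R^2\ge n$ we can evaluate the first coefficient. The function $H_R$ is meromorphic for $|\tau|\le2s_R$ and is $O(1/R)$ on the boundary. It has a single pole, at $\tau=-s_R(1+3s_R+O(s_R^2))$, near which $H_R\sim-2R^{-1}(1+\tilde\varepsilon/s_R)^{-1}$. The residue theorem gives

$$
[\tau^n]H_R=(-1)^{n+1}\,2R^{-1}s_R^{-n}\big(e^{-3ns_R}+O(1/n)\big). \tag{26}
$$

Substitute $\zeta=R^2/2$. Then $ns_R=Ln/\zeta$ and

$$
2R^{-1}s_R^{-n}G(R)\,dR=\pi^{-1/2}L^{-n}\,\zeta^{n-3/2}e^{-\zeta}\big(1+O(1/\zeta)\big)\,d\zeta .
$$

The weight $\zeta^{n-3/2}e^{-\zeta}$ has total mass $n!\,n^{-3/2}(1+O(1/n))$ and concentrates at $\zeta=n+O(\sqrt n)$. The range $R^2\le n$ carries an exponentially small fraction of this mass, so by (25) it is negligible. On the remaining range, (26) produces the main term of (10), including the factor $e^{-3L}$. The second bound in (25) contributes the relative error $O(n^{-1/4}\ln n)$. The last term of (24) is exponentially smaller because $4>e$. This proves (10). The singularity of $\widehat p$ at $-L$ follows from Pringsheim's theorem. ∎

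In conclusion, the SK free energy in nonzero field has no singularity at positive temperature other than a third-order transition on the AT line. The expansion at that line proposed in Ref. [5] loses no information: Borel summation and analytic continuation recover from it the free energy and the Parisi measure at every lower positive temperature. The integral (9) itself is established only near the transition. We have proved divergence only in zero field, and the large-order behavior at $h>0$ remains open.
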